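# Minimax Inference for the Average Coefficient of a Heavy Tailed Time-Varying Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the time average of the coefficients of a causal time-varying AR($p$) process. The coefficient curves are $s$-Hölder, and the i.i.d. innovations have a bounded density with power tails of index $\alpha\in(0,2)$. If the density has finite Fisher information, no estimator based on $T$ observations has worst-case error of smaller order than
$$r_T=T^{-(2s+1)/(2\alpha s+2)}.$$
When $\alpha\min(s,1)^2>1/2$, we construct an asymptotically normal estimator that attains $r_T$ without logarithmic loss, together with uniformly valid confidence intervals of that length. The rate is faster than $T^{-1/2}$ but, for every finite $s$, slower than the stationary rate $T^{-1/\alpha}$. The estimator uses $\alpha$, $s$ and bounds on the model constants. It requires neither knowledge of the innovation law nor any centering or symmetry condition.

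**AMS Subject Classification:** Primary 62M10; secondary 62G20.

**Keywords:** deconvolution, infinite variance, linear functional, local stationarity, minimax rate.

## 1 Introduction

When the dynamics of a time series drift, the simplest summary of its dependence is the average of the coefficients over the observation period. Under moment conditions, such averages can usually be estimated with error $T^{-1/2}$, as if the coefficients were constant. Under infinite variance, constant coefficients can be estimated with the much smaller error $T^{-1/\alpha}$. One might therefore expect the same of averages.

Akashi, Fokianos and Hirukawa (2022) developed inference for time-varying autoregressions with infinite variance. Their estimator downweights large observations to obtain a normal limit. For Lipschitz curves its pointwise rate is $\sqrt{Th}$ with $Th^3\to0$, which is slower than $T^{1/3}$. Heuristically, averaging $1/h$ such estimates would give $T^{1/2}$ at best.

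The aim of this work is to find how accurate inference on the average can be in their model. Neither $T^{-1/2}$ nor $T^{-1/\alpha}$ is the answer. For Lipschitz curves and Student innovations with $\alpha\in(1/2,2)$ degrees of freedom, the optimal error has exact order $T^{-3/(2\alpha+2)}$. This is $T^{-3/4}$ in the Cauchy case. Moreover, requiring a normal limit costs nothing in the rate.

### 1.1 Related work

For stationary autoregressions with infinite variance, Davis, Knight and Liu (1992) obtained M-estimators with rate essentially $T^{1/\alpha}$ and non-normal limits. Ling (2005) obtained normal limits at rate $T^{1/2}$ by self-weighting. Root-$T$ estimation of integrated time-varying parameters under moment conditions is studied by Potiron and Mykland (2020) and Mies (2023). Gruber and Jirak (2022) estimate the coefficient curve of a time-varying AR(1) model with irregular innovations.

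The closest result known to us is due to Reiß and Selk (2017). In boundary models, such as regression with one-sided errors, they estimate linear functionals without bias at the optimal rate $T^{-(s+1/2)/(s+1)}$. This equals $r_T$ for $\alpha=1$, and our lower bound uses a similar prior with many independent bumps. Their estimators rely on the one-sidedness of the errors, which is unavailable here.

Our construction borrows several ideas:

- unbiased randomized quadrature (Bakhvalov, 1959; Haber, 1969), in a leave-one-out form like that of Leluc et al. (2025);
- deconvoluting kernels (Stefanski and Carroll, 1990);
- multilevel bias removal (Giles, 2008; Rhee and Glynn, 2015);
- studentization by a fixed number of replicates (Ibragimov and Müller, 2010).

We know of no earlier minimax bound for integrated coefficients under infinite variance.

### 1.2 Contribution and outline

Section 2 gives the model and the lower bound, Theorem 1. Section 3 constructs the estimator. Under the condition $\alpha\min(s,1)^2>1/2$, Theorem 2 proves asymptotic normality at rate $r_T$ and Theorem 3 gives confidence intervals. Proposition 1 shows that, when $s\le1$ and this condition fails, the minimax exponent is $s$. The exponent is thus determined for all $s\le1$ and $\alpha\in(0,2)$, and for all $s>1$ when $\alpha>1/2$. The Appendix contains the proofs.

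**Notation.** For a vector, $\|\cdot\|$ is the maximum norm. For a matrix it is the induced norm, and for a polynomial it is the largest absolute coefficient. We write $\mathbb I(\cdot)$ for an indicator, $s_1=\min(s,1)$, $\alpha_1=\min(\alpha,1)$ and $d=\lceil s\rceil-1$. Division of vectors is coordinatewise.

## 2 A lower bound for tvAR($p$) models with heavy-tailed innovations

We observe $Y_{1-p},\dots,Y_T$ from the causal solution of
$$Y_t=\beta(t/T)^\top X_{t-1}+\epsilon_t,\qquad X_{t-1}=(Y_{t-1},\dots,Y_{t-p})^\top,\tag{1}$$
where $\beta(u)=\beta(0)$ for $u<0$. The parameter of interest is $\theta=\int_0^1\beta(u)\,du\in\mathbb R^p$.

**Assumption 1.** The $\epsilon_t$ are i.i.d. with law $F$ and density $f$. For some $\alpha\in(0,2)$ and $c_1,c_2>0$,
$$P(|\epsilon_t|>y)\ge c_1y^{-\alpha}\quad(y\ge1),\qquad f(y)\le c_2(1+|y|)^{-1-\alpha}\quad(y\in\mathbb R).$$

**Assumption 2.** The curve $\beta$ belongs to the class $\Theta=\Theta(s,L,\rho)$, with $s,L>0$ and $0<\rho<1$, defined by:

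(i) $\|\beta^{(i)}(u)\|\le L$ for $0\le i\le d$, and $\|\beta^{(d)}(u)-\beta^{(d)}(u')\|\le L|u-u'|^{s-d}$ on $[0,1]$;

(ii) for each $u$, all roots of $z^p-\sum_j\beta_j(u)z^{p-j}$ have modulus at most $\rho$.

The next assumption is used only for the lower bound. It holds when $f$ has finite Fisher information.

**Assumption 3.** $\int\{\sqrt{f(y+z)}-\sqrt{f(y)}\}^2dy\le c_3z^2$ for all $z$.

**Example 1.** The Student law with $\alpha$ degrees of freedom, the symmetric $\alpha$-stable laws and their translates satisfy Assumptions 1 and 3. Assumption 1 also allows laws with only one heavy tail.

**Theorem 1.** *Under Assumptions 1–3, for every $j\le p$,*
$$\lim_{c\downarrow0}\ \liminf_{T\to\infty}\ \inf_{\hat\theta_j}\ \sup_{\beta\in\Theta}P_\beta\big(|\hat\theta_j-\theta_j|>c\max(r_T,T^{-s})\big)=1 .$$
*The infimum is over all estimators, including those that use $f$.*

The proof also applies to any uniform neighbourhood of a curve in $\Theta(s,L_0,\rho_0)$ with $L_0<L$ and $\rho_0<\rho$. Note that
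$$\frac12<\frac{2s+1}{2\alpha s+2}<\frac1\alpha ,$$
and that $T^{-s}=o(r_T)$ exactly when $\alpha s^2>1/2$.

## 3 Estimation of the average coefficient

A stretch of $n$ observations contains an innovation of size about $a=n^{1/\alpha}$, at a uniformly distributed position. The next $p$ observations reveal $\beta$ at that position with an error of order $1/a$. The sample thus supplies a stratified Monte Carlo design for the integral $\theta$.

We choose $n$ so that the local Taylor remainder of $\beta$ is also of order $1/a$. The difficulty is that the errors have infinite variance. A linear quadrature rule inherits this, while a robust rule may have a bias of order $1/a$ that does not average out. We use a robust rule and remove its bias by deconvolution, taking the high frequencies from the largest innovations.

### 3.1 Multilevel estimator

Fix integers $G\ge2$ and $J\ge1$. Put $M=4J+1$, $m=(d+1)M$ and
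$$a=T^{s/(\alpha s+1)},\qquad n=G\lceil a^\alpha\rceil,\qquad h=\frac{mn}T,\qquad N=\Big\lfloor\frac{T-p}{mn}\Big\rfloor .$$
Then $h^s\asymp1/a$, $Nh\to1$ and $a\sqrt N\asymp1/r_T$.

Divide $\{1,\dots,Nmn\}$ into $N$ consecutive *blocks*, each made of $m$ consecutive *cells* of length $n$. In block $b$, the *local time* of $t$ is $t/(mn)-b+1$. Cell $i$ then corresponds to $E_i=((i-1)/m,i/m]$. Write
$$\beta^b(v):=\beta((b-1+v)h)=P^b(v)+a^{-1}\vartheta^b(v),\tag{2}$$
where $P^b$ is the Taylor polynomial of degree $d$ at $v=0$. The remainders $\vartheta^b$ are uniformly bounded and uniformly $s_1$-Hölder on the part of $[0,3]$ where they are defined.

For $z\in\mathbb R^p$, let $A(z)$ be the lower triangular Toeplitz matrix with first column $(1,-z_1,\dots,-z_{p-1})^\top$. Put $A_b=A(\beta^b(0))$. There is a constant $C_1$, depending only on $p,s,L,J,G$, such that $\|A_b^{-1}\vartheta^b\|\le C_1$ on $[0,1]$.

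Fix $g\in\{1,\dots,G\}$. We suppress the indices $g$ and $b$ where possible.

**Step 1: large innovations.** In cell $i$, let $\hat\tau_i$ be the first maximizer of the score
$$|Y_t|-2^p\|X_{t-1}\|$$
over $t\equiv g\pmod G$. Put $\hat x_i=Y_{\hat\tau_i}/a$, and let $\hat v_i$ be the local time of $G\lceil\hat\tau_i/G\rceil$.

**Step 2: a pilot estimator.** For $l\le M$, *group* $l$ consists of the cells $l,l+M,\dots,l+dM$. Given nodes $v\in\mathbb R^m$ and values $w\in\mathbb R^m$, let $\Pi_{v,l}w$ be the polynomial of degree at most $d$ that interpolates the points $(v_i,w_i)$ of group $l$. Let $\Pi_vw$ be the coefficientwise median of these $M$ polynomials.

For $j=1,\dots,p$ in turn, define $\tilde\beta_j^b=\Pi_{v'}w$, where $v_i'$ is the local time of $\hat\tau_i+j$ and
$$w_i=\Big\{Y_{\hat\tau_i+j}-\sum_{l<j}\tilde\beta^b_l(v_i')Y_{\hat\tau_i+j-l}\Big\}\Big/Y_{\hat\tau_i}.\tag{3}$$
Join these polynomials into a curve $\tilde\beta$ on $[0,1]$, extending the last one up to $u=1$. Let $\hat F$ be the empirical law of the residuals $e_t=Y_t-\tilde\beta(t/T)^\top X_{t-1}$, $1\le t\le T$.

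**Step 3: robust quadrature.** Let $l(i)$ be a fixed group not containing cell $i$. For $v\in\prod_iE_i$ define
$$Q_v(w)=\sum_{i=1}^m\Big[\int_{E_i}\Pi_{v,l(i)}w+\frac{w_i-(\Pi_{v,l(i)}w)(v_i)}m\Big],$$
$$\Psi_v^0(w)=\int_0^1\Pi_vw+\Big[Q_v(w)-\int_0^1\Pi_vw\Big]_{-K}^{K}.$$
The last bracket denotes clipping to $[-K,K]$. The constant $K$ is so large that clipping is inactive whenever $\|w\|\le C_1+1$. Let $\Psi_v$ be the convolution of $\Psi_v^0$ with a fixed even $C^\infty$ probability density supported in $[-1,1]^m$.

**Step 4: deconvolution.** Let $\phi$ be a real even Schwartz function whose Fourier transform $\int e^{i\xi y}\phi(y)dy$ is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $\phi_\sigma=\sigma^{-1}\phi(\cdot/\sigma)$ and
$$\Psi_{v,k}(w)=\int\Psi_v(w+2^{-k}y)\prod_i\phi(y_i)\,dy\qquad(k\in\mathbb Z).$$
The signed measure $\lambda=\phi_\sigma-\phi_\sigma*F$ has total variation at most $C\,E\min(1,|\epsilon_1|/\sigma)$. Fix $\sigma\ge1$, depending only on $c_2$ and $\alpha$, that makes this at most $1/2$. Define
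$$\nu=\sum_{l\ge0}\lambda^{*l}.$$
Define $\hat\lambda$ and $\hat\nu$ in the same way from $\hat F$. If $\hat\lambda$ has total variation at least one, let $\hat\nu$ be the point mass at zero. Both $\nu$ and $\hat\nu$ have total mass one.

For a function $\Phi$ on $\mathbb R^m$, let
$$\mathcal D[\Phi](w,x,\nu)=\int\Phi(w+y/x)\,\nu^{\otimes m}(dy).$$
Functions of $w$ are applied to an $m\times p$ matrix column by column, giving a $p$-vector. Set
$$\hat W_{ij}=\frac{e_{\hat\tau_i+j}}{\hat x_i},\qquad \tilde A_b=A(\tilde\beta^b(0)),\qquad \hat V_{bk}=\tilde A_b\,\mathcal D[\Psi_{\hat v,k}](\hat W,\hat x,\hat\nu).$$

**Step 5: combining levels.** The *level* $\hat\kappa_b$ of block $b$ is the largest integer $k$ with $\sigma2^{k+1}\le\min_i|\hat x_i|$. Let $\hat q_k$ be the fraction of blocks with $\hat\kappa_b\ge k$. Let $\hat\mu_k$ be the average of $\hat V_{bk}-\hat V_{b,k-1}$ over those blocks, or zero if there are none. The estimator is
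$$\hat\theta^{(g)}=\int_0^1\tilde\beta+\frac{Nh}a\,\hat S,\qquad \hat S=\frac1N\sum_b\hat V_{b\hat\kappa_b}+\sum_{k\in\mathbb Z}(1-\hat q_k)\hat\mu_k.\tag{4}$$
Only finitely many terms of the last sum are nonzero.

### 3.2 Asymptotic inference

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\alpha s_1^2>1/2$. There is $J_0(\alpha,s)$ such that the following holds for each fixed $J\ge J_0$. There are nonrandom matrices $\Sigma_T(\beta)$ whose eigenvalues are bounded away from zero and infinity, uniformly over $\Theta$ for large $T$. Along every sequence of curves in $\Theta$, the vectors*
$$r_T^{-1}\,\Sigma_T(\beta)^{-1/2}\big(\hat\theta^{(g)}-\theta\big),\qquad g=1,\dots,G,$$
*converge jointly in law to independent $N(0,I_p)$ vectors.*

If Assumption 3 also holds, Theorems 1 and 2 show that the minimax error has exact order $r_T$. For $s\le1$, the condition $\alpha s^2>1/2$ marks a true change of regime.

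**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, $s\le1$ and $\alpha s^2\le1/2$. For every $c>0$ and every sufficiently large fixed $J$, we have $\hat\theta^{(g)}-\theta=O_P(T^{-s+c})$ uniformly over $\Theta$.*

Under Assumptions 1–3, the minimax exponent for Lipschitz curves is therefore $\min\{3/(2\alpha+2),1\}$ for all $\alpha\in(0,2)$.

### 3.3 Confidence intervals

The matrix $\Sigma_T(\beta)$ need not be estimated. Let $\bar\theta_j$ and $\hat s_j^2$ be the sample mean and sample variance of $\hat\theta^{(1)}_j,\dots,\hat\theta_j^{(G)}$.

**Theorem 3.** *Under the conditions of Theorem 2, for every $z>0$ and $j\le p$,*
$$\sup_{\beta\in\Theta}\Big|P_\beta\big(|\bar\theta_j-\theta_j|\le z\hat s_j/\sqrt G\big)-P(|t_{G-1}|\le z)\Big|\to0,$$
*where $t_{G-1}$ has the Student law with $G-1$ degrees of freedom. Moreover, $\hat s_j=O_P(r_T)$ uniformly over $\Theta$.*

**Remark 1.** Under Assumption 3, no uniformly valid interval has length $o_P(r_T)$ uniformly over $\Theta$. Its midpoint would contradict Theorem 1.

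**Remark 2.** We give no matching upper bound when $s>1$ and $\alpha\le1/2$. Assumption 1 drops the zero-median condition of Akashi et al. (2022), but it does not allow their general slowly varying tail factor. The estimator is not adaptive, and we make no claim about its finite-sample performance.

## Appendix

Throughout, $C$ denotes a constant that does not depend on $T$, on $\beta\in\Theta$, or on the block or level. Statements are for large $T$, and all $O_P$ bounds are uniform over $\Theta$.

### A-1 An auxiliary lemma

The following stability bound is standard; compare Moulines, Priouret and Roueff (2005).

**Lemma A-1.** *There is $\rho_1<1$ such that any product of $j$ consecutive companion matrices of (1) has norm at most $C\rho_1^j$. Moreover, $P(\|X_t\|>y)\le Cy^{-\alpha}$ for all $t\le T$ and $y>0$.*

*Proof.* The companion matrices with spectral radius at most $\rho$ form a compact set. Hence, for some $k$, their $k$th powers all have norm at most $1/4$. By equicontinuity of $\Theta$, every product of $k$ consecutive matrices has norm at most $1/2$ for large $T$. This proves the first claim.

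It follows that $\|X_t\|\le C\sum_j\rho_1^j|\epsilon_{t-j}|$. If $\|X_t\|>y$, then $|\epsilon_{t-j}|>C^{-1}y\rho_1^{-j/2}$ for some $j$. A union bound gives the second claim. ∎

### A-2 Proof of Theorem 1

Fix $\beta^0\in\Theta(s,L_0,\rho_0)$ with $L_0<L$ and $\rho_0<\rho$. Let $\chi$ be a $C^\infty$ probability density with compact support in $(0,1)$, and put $B=\lfloor T^{1/(\alpha s+1)}\rfloor$. Add to the $j$th coordinate of $\beta^0$ the function
$$cB^{-s}\sum_{b=1}^B\xi_b\,\chi(Bu-b+1),$$
where the $\xi_b$ are independent fair $\{0,1\}$ variables. For small $c$ and large $T$, all these curves belong to $\Theta$. Furthermore,
$$\theta_j=\int_0^1\beta^0_j+cB^{-s-1}\sum_b\xi_b .\tag{A-1}$$

The law of $X_0$ does not depend on $\xi$. Each factor of the likelihood $\prod_tf(Y_t-\beta(t/T)^\top X_{t-1})$ involves at most one $\xi_b$. The $\xi_b$ are therefore independent given the data.

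Flipping the true value of $\xi_b$ multiplies the likelihood by
$$\mathcal L_b=\prod_t(1+\zeta_t)^2,\qquad\zeta_t=\{f(\epsilon_t+z_t)/f(\epsilon_t)\}^{1/2}-1.$$
There are at most $2T/B$ factors. Given $\xi$, the variable $z_t$ is determined by the past, and $|z_t|\le CcB^{-s}|Y_{t-j}|$.

Let $H_t$ be the integral in Assumption 3 at $z=z_t$, so that $H_t\le C\min(1,z_t^2)$. Given $\xi$ and the past, $\zeta_t$ has mean $-H_t/2$ and second moment at most $H_t$. Since $\alpha<2$, Lemma A-1 gives
$$\sum_tEH_t\le C(T/B)(cB^{-s})^\alpha\le Cc^\alpha .$$
Apply Markov's inequality to $\sum\zeta_t^2$ and $\sum H_t$, and Chebyshev's inequality to the martingale $\sum(\zeta_t+H_t/2)$. With probability at least $1-Cc^\alpha$, we obtain $\sum\zeta_t^2\le1/8$ and $|\sum\zeta_t|\le1/4$. These bounds imply $|\log\mathcal L_b|\le1$.

By Markov's inequality again, with probability at least $1-Cc^\alpha$, at least half of the $\xi_b$ have posterior odds in $[e^{-1},e]$. The posterior variance of $\sum\xi_b$ is then at least $B/11$. By the Berry–Esseen theorem, this sum falls in any interval of length $y$ with posterior probability at most $C(y+1)/\sqrt B$. By (A-1), every estimator satisfies, on average over the prior,
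$$P\big(|\hat\theta_j-\theta_j|\le c^2B^{-s-1/2}\big)\le Cc^\alpha+Cc+o(1).$$
Since $B^{-s-1/2}\ge r_T$, this proves the bound with $r_T$.

For the bound with $T^{-s}$, add instead $c\,\xi\,T^{-s}\sum_{t=1}^T\chi(Tu-t+1)$, with $\xi$ uniform on $[0,1]$. This function vanishes at every $t/T$, so the data are independent of $\xi$. It shifts $\theta_j$ by $c\xi T^{-s}$. Hence the error is at most $c^2T^{-s}$ with probability at most $2c$. ∎

### A-3 Quadrature and deconvolution

From now on only Assumptions 1 and 2 are used. Fix $\gamma\in(0,\alpha_1)$ and put
$$\Gamma_T=a^{-\gamma}+h^{s_1}+n^{-s_1}+T^{-\gamma/(1+\gamma)}.$$
Let $R=T^\delta$, where $\delta>0$ is so small that $R^4\Gamma_T\to0$. Put $\eta=1/J$, and take $J$ so large that
$$2\eta\le\alpha_1-\gamma,\qquad4\eta\le\gamma,\qquad\eta\le\gamma\delta.\tag{A-2}$$
The values of $\gamma$ and $\delta$ are chosen in Section A-6.

For $y\in\mathbb R^m$, let $|y|_*$ be the $(J+1)$th largest of the $|y_i|$. For $r>0$,
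$$1+|y|_*^r\le\prod_i\big(1+|y_i|^{r/J}\big).\tag{A-3}$$

For $0<r\le1$, the signed measures with finite norm $\|\mu\|_r=\int(1+|y|^r)|\mu|(dy)$ form a Banach algebra under convolution. Subadditivity of $|y|^r$ gives
$$\int|y|^r\,|\lambda^{*l}|(dy)\le l\,2^{1-l}\int|y|^r\,|\lambda|(dy).$$
Hence $\|\nu\|_r<\infty$ for every $r<\alpha_1$.

**Lemma A-2.** *The following hold uniformly in the nodes $v$.*

*(i) If $P$ is a polynomial of degree at most $d$ and $P(v)=(P(v_i))_i$, then*
$$\Pi_v(w+P(v))=\Pi_vw+P,\qquad\Psi_{v,k}(w+P(v))=\Psi_{v,k}(w)+\int_0^1P.$$
*Also, $\Psi_v(w)=Q_v(w)$ when $\|w\|\le C_1$.*

*(ii) The function $\Psi_{v,k}$ is $C$-Lipschitz, and*
$$\|\Pi_v(w+z)\|\le C(|w|_*+|z|_*),\qquad|\Psi_{v,k}(w+z)|\le C(1+2^{-k}+|w|_*+|z|_*).$$

*(iii) $\Psi_{v,k}\to\Psi_v$ uniformly as $k\to\infty$. The supremum norm and the Lipschitz constant of $\Psi_{v,k}-\Psi_{v,k-1}$ are at most $\omega_k$. Here $\omega_k=C2^{-k}$ for $k\le0$, and $\omega_k=O(2^{-rk})$ as $k\to\infty$ for every $r$.*

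*(iv) If $\epsilon\sim F^{\otimes m}$ and $\sigma2^{k+1}\le\min_i|x_i|$, then*
$$E\,\mathcal D[\Psi_{v,k}](w+\epsilon/x,x,\nu)=\Psi_{v,k}(w).$$

*Proof.* (i) Interpolation reproduces $P$, so $Q_v(P(v))=\int_0^1P$. Medians commute with shifts, and all the kernels integrate to one. For the last claim, $Q_v$ is linear and the mollifier is even.

(ii) Nodes in one group are at least $(M-1)/m$ apart; this is also true of the nodes $v'$ in (3). Hence $\Pi_{v,l}$ and $Q_v$ are uniformly bounded linear maps. Medians, clipping and convolution preserve the Lipschitz property, and so $|\Psi_{v,k}-\Psi_v|\le C2^{-k}$. At most $2J$ entries of $w+z$ exceed $|w|_*+|z|_*$ in absolute value. A majority of the $4J+1$ groups contain none of them, which gives both bounds.

(iii) For $k\le0$ use the preceding bounds. For $k>0$, note that every derivative of $\Psi_v$ of positive order is bounded, and every moment of $\phi$ of positive order vanishes. Taylor's formula, applied to $\Psi_v$ and to its gradient, gives the claim.

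(iv) On $[-1/\sigma,1/\sigma]$, the Fourier transform of $\lambda$ is one minus that of $F$. Thus the transform of $\nu*F$ equals one there. The image of $\nu*F$ under $y\mapsto y/x_i$ therefore has transform one on $[-2^{k+1},2^{k+1}]$. Convolving it with $\phi_{2^{-k}}$ returns $\phi_{2^{-k}}$. Use this identity in each coordinate. Fubini's theorem applies by (ii), (A-3) and $\|\,|\nu|*F\|_\eta<\infty$. ∎

### A-4 An ideal statistic

Let $\ell=\lceil\log^2T\rceil$. In a given cell, let $\tau^g$ maximize $|\epsilon_t|$ over $t\equiv g\pmod G$, and put $x^g=\epsilon_{\tau^g}/a$. The $2G$ variables $\tau^g,x^g$ are independent, and each $\tau^g$ is uniform. Given these variables, the other innovations of the cell are independent. Each has law $F$ conditioned to be smaller in absolute value than the maximum of its residue class.

Call the cell *separated* if the intervals $[\tau^g-\ell,\tau^g+\ell]$ are disjoint and lie in the cell. Draw i.i.d. variables $\epsilon^g_j\sim F$, for $0<|j|\le\ell$ and $g\le G$, independently of all the $\tau^g,x^g$. In a separated cell, set $\epsilon_{\tau^g+j}=\epsilon_j^g$ whenever this value obeys the relevant truncation. Draw all remaining innovations afresh from their truncated laws. Doing this independently in all cells generates innovations with the correct joint law.

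Fix $g$ and a block $b$. Write $\tau_i,x_i,\epsilon^*_{ij}$ for the variables $\tau^g,x^g,\epsilon^g_j$ of cell $i$. Let $v_i$ be the local time of $G\lceil\tau_i/G\rceil$. The triples $(v,x,\epsilon^*)$ have independent components and are i.i.d. over $b$ and $g$.

Define $\kappa_b$ from $x$ as in Step 5, and put
$$W_{ij}=\big(A_b^{-1}\vartheta^b(v_i)\big)_j+\epsilon^*_{ij}/x_i\quad(1\le j\le p),\qquad V_{bk}=A_b\,\mathcal D[\Psi_{v,k}](W,x,\nu),$$
$$D_{bk}=V_{bk}-V_{b,k-1},\qquad I_{bk}=\mathbb I(\kappa_b\ge k),\qquad q_k=EI_{bk}.$$
Let $\bar q_k,\bar\mu_k,S$ be the versions of $\hat q_k,\hat\mu_k,\hat S$ formed from these variables.

**Lemma A-3.** *There are independent centered vectors $Z_1,\dots,Z_N$ with $E\|Z_b\|^4\le C$ and $\operatorname{Var}Z_b\ge C^{-1}I_p$, such that*
$$S-\frac1N\sum_b\int_0^1\vartheta^b=\frac1N\sum_bZ_b+O_P(N^{-1}+n^{-s_1}).$$
*The arrays $(Z_b)_b$ belonging to $g=1,\dots,G$ are i.i.d.*

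*Proof.* **Level probabilities.** We have $P(|x_i|\le y)=P(|\epsilon_1|\le ay)^{n/G}$. This is at most $\exp(-c_1y^{-\alpha})$ for $y\ge1/a$. For $y<1/a$ it is at most $(2c_2ay)^8(1-c_1)^{n/G-8}\le Cy^8$. Consequently,
$$q_k\ge C^{-1}\min(1,2^{-km\alpha}),\qquad1-q_k\le C2^{8k},\qquad\sum_k\frac{\omega_k(1-q_k)^{1/4}}{q_k}\le C.\tag{A-4}$$

**Means.** Let $W^0$ be $W$ without its noise term, and put $m_{bk}=E\,A_b\Psi_{v,k}(W^0)$. By Lemma A-2(i),(iii) and linearity of $Q_v$,
$$m_{b\infty}:=\lim_{k\to\infty}m_{bk}=E\,Q_v(\vartheta^b(v))=\int_0^1\vartheta^b+O(n^{-s_1}).$$
The last equality holds because $v_i$ is independent of the nodes of group $l(i)$ and is uniform on a grid of mesh $G/(mn)$ in $E_i$.

By Lemma A-2(iv), $E(V_{bk}\mid x)=m_{bk}$ whenever $k\le\kappa_b$. Put $\mu_{bk}=m_{bk}-m_{b,k-1}$ and $\mu_k=N^{-1}\sum_b\mu_{bk}$. Then
$$E(I_{bk}D_{bk})=q_k\mu_{bk},\qquad EV_{b\kappa_b}=m_{b\infty}-\sum_k(1-q_k)\mu_{bk}.\tag{A-5}$$
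The vectors $D_{bk}$, $\bar\mu_k$ and $\mu_k$ all have norm at most $C\omega_k$.

**Linearization.** Put
$$S_k=\frac1N\sum_bI_{bk}(D_{bk}-\mu_k)=\bar q_k(\bar\mu_k-\mu_k),\qquad u_k=1-\bar q_k/q_k .$$
Then $ES_k=0$, $E\|S_k\|^2\le C\omega_k^2q_k/N$ and $Eu_k^2=(1-q_k)/(Nq_k)$. Use the identity $\bar\mu_k-\mu_k=S_k/q_k+u_k(\bar\mu_k-\mu_k)$ twice to obtain
$$(1-\bar q_k)\bar\mu_k-(1-q_k)\mu_k=(q_k^{-1}-1)S_k-(\bar q_k-q_k)\mu_k+\Big\{\frac{u_kS_k}{q_k}+u_k^2(\bar\mu_k-\mu_k)\Big\}.$$
The term in braces has expected norm at most $C\omega_k\sqrt{1-q_k}/(Nq_k)$. By (A-4), these bounds sum to $O(1/N)$. Together with (A-5), this proves the expansion with $Z_b=U_b-EU_b$, where
$$U_b=V_{b\kappa_b}+\sum_k\big\{(q_k^{-1}-1)I_{bk}(D_{bk}-\mu_k)-(I_{bk}-q_k)\mu_k\big\}.$$
This is the same function of $(v,x,\epsilon^*)$ for every $g$.

**Fourth moments.** The series in $U_b$ is bounded in $L^4$ by (A-4). Since $1/|x_i|\le2^{-\kappa_b}$, Lemma A-2(ii) and (A-3) give
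$$\|V_{b\kappa_b}\|\le C(1+2^{-\kappa_b})\Big(1+\max_{1\le j\le p}|\epsilon^*_{\cdot j}|_*\Big).$$
The two factors are independent. They are bounded in $L^4$ by (A-4), (A-3) and $4\eta<\alpha$.

**Nondegeneracy.** For large $C$, the event $\|x\|\le C$ has probability at least $1/2$. Condition on $(v,x)$ in this event. Let $c$ be a Euclidean unit vector and put $z=tA_b^{-1}c$. By Lemma A-2(i), replacing $\epsilon^*_{ij}$ by $\epsilon^*_{ij}+x_iz_j$ leaves every $D_{bk}$ unchanged and adds $t$ to $c^\top U_b$.

Translation is continuous in $L^1$. So for a fixed small $t>0$, this replacement changes the law of $\epsilon^*$ by at most $1/4$ in total variation distance. The conditional law of $c^\top U_b$ then gives mass at most $5/8$ to each open interval of length $t$. Its variance is at least $3t^2/32$. ∎

### A-5 Approximation of the estimator

We write $\lesssim$ for inequality up to a factor $C(\log T)^C$. Define the polynomials $\pi^b=a(P^b-\tilde\beta^b)$, so that
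$$a(\beta^b-\tilde\beta^b)=\pi^b+\vartheta^b.\tag{A-6}$$

Assumption 2(ii) implies $\sum_j|\beta_j(u)|\le2^p$. The score of Step 1 therefore satisfies
$$|\epsilon_t|-2^{p+1}\|X_{t-1}\|\le|Y_t|-2^p\|X_{t-1}\|\le|\epsilon_t|.\tag{A-7}$$
By Lemma A-1, the event $\mathcal G_0=\{\max_{0\le t\le T}\|X_t\|\le T^{2/\alpha}\}$ has probability tending to one. By the same lemma there is $C_2\ge1$ such that, on $\mathcal G_0$,
$$2^{p+1}\|X_{t-1}\|\le C_2\Big(1+\sum_{j=1}^\ell|\epsilon_{t-j}|\Big)\qquad(\ell<t\le T).\tag{A-8}$$

For each cell put
$$\Lambda^\pm=1+\sum_g\sum_{j=1}^\ell|\epsilon^g_{\pm j}|,\qquad\Lambda=\Lambda^-\Lambda^+.$$
By independence, $E\Lambda^\gamma\lesssim1$. Let $x_0=\ell^{-2/\alpha}$. Call a cell *regular* if:

- (R1) it is separated;
- (R2) $\min_g|x^g|\ge x_0$ and $C_2\Lambda\le ax_0/4$;
- (R3) for each $g$, the number $|\epsilon_{\tau^g}|$ is at distance more than $C_2\Lambda$ from every other $|\epsilon_t|$ of its residue class in the cell, and from every $a\sigma2^k$, $k\in\mathbb Z$.

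Regularity depends only on the variables of the cell.

**Lemma A-4.** *A cell is irregular with probability $\lesssim a^{-\gamma}$. There is an event $\mathcal G\subset\mathcal G_0$, with $P(\mathcal G)\to1$ uniformly over $\Theta$, on which the following hold.*

*(i) In each block, at most $J$ cells are irregular or have $\Lambda>R$.*

*(ii) $|x_i|\ge x_0$ and $|\hat x_i|\ge x_0$ in all cells.*

*(iii) $\max_b\|\pi^b\|\lesssim R$, and hence $\sup_u\|\tilde\beta(u)-\beta(u)\|\lesssim R/a$.*

*(iv) In a regular cell, $\hat\tau_i=\tau_i$, $|\hat x_i-x_i|\le C_2\Lambda_i^-/a$, and*
$$\big|\hat W_{ij}-(A_b^{-1}\pi^b(v_i))_j-W_{ij}\big|\lesssim R\,(\Lambda_i/a+h^{s_1}+n^{-s_1}).\tag{A-9}$$

*Proof.* Condition (R1) fails with probability $O(\ell/n)$. Condition (R2) fails with probability $\lesssim a^{-\gamma}$, by Markov's inequality and the bound preceding (A-4).

Suppose both hold. The innovations within distance $\ell$ of the maximizers then equal the corresponding $\epsilon_j^g$. They are at most $\Lambda$ in absolute value, so they cannot violate (R3). Given all $\tau^g,x^g,\epsilon_j^g$, the probability that some other innovation violates (R3) is at most $Cn\Lambda(ax_0)^{-1-\alpha}\lesssim\Lambda/a$.

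Next, $|x^g|$ is independent of $\Lambda$ and has density at most $Cy^{-1-\alpha}$. Given $\Lambda$, the probability that (R2) holds and the last part of (R3) fails is thus at most
$$C\frac\Lambda a\sum_{k:\ \sigma2^k\ge3x_0/4}(\sigma2^k)^{-1-\alpha}\lesssim\frac\Lambda a.$$
Since $E\min(1,\Lambda/a)\lesssim a^{-\gamma}$, the first claim follows.

(i) Cells are independent. The failure probability is therefore $\lesssim NR^{-\gamma(J+1)}$, which tends to zero polynomially by (A-2).

(ii) Each cell contains at least $n/(2\ell)$ disjoint stretches $[t-\ell,t]$ with $t\equiv g\pmod G$. Call a stretch successful if $|\epsilon_t|>2ax_0$ and the right side of (A-8) is at most $ax_0$. Successes are independent, and each has probability at least $C^{-1}\ell^2a^{-\alpha}$. With probability at least $1-CNe^{-\ell/C}$, every cell has a success for every $g$. By (A-7) and (A-8), the maximal score is then at least $ax_0$. This proves (ii).

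Let $\mathcal G$ be the intersection of $\mathcal G_0$ with the events just obtained. In a regular cell, (A-7), (A-8) and (R3) give $\hat\tau_i=\tau_i$ and the bound on $|\hat x_i-x_i|$.

Let $\psi_j$ be the impulse responses of the frozen coefficient $\beta^b(0)$, with $\psi_0=1$ and $\psi_j=0$ for $j<0$. Then $A_b^{-1}=(\psi_{j-l})_{j,l\le p}$. Use (A-8) for $j<0$, and induction on (1) for $j>0$. In a regular cell this gives
$$|Y_{\tau_i+j}/Y_{\tau_i}-\psi_j|\lesssim\Lambda_i/a+h^{s_1}\mathbb I(j>0)\qquad(|j|\le p).\tag{A-10}$$

(iii) In a regular cell with $\Lambda_i\le R$, the value (3) satisfies
$$|w_i-\beta_j^b(v_i')|\lesssim\sum_{l<j}|(\beta^b_l-\tilde\beta_l^b)(v_i')|+R/a,$$
by (1) and (A-10). Suppose that $\|\pi_l^b\|\lesssim R$ for $l<j$. Then $|w_i-P_j^b(v_i')|\lesssim R/a$ in all but $J$ cells. Lemma A-2(i),(ii) gives $\|\pi_j^b\|\lesssim R$, which completes the induction on $j$.

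(iv) By (A-6), with $v_i'$ the local time of $\tau_i+j$,
$$\hat W_{ij}=\frac{\epsilon^*_{ij}}{\hat x_i}+\sum_l(\pi^b_l+\vartheta^b_l)(v_i')\,\frac{Y_{\tau_i+j-l}}{Y_{\tau_i}}.$$
Replacing $\hat x_i$ by $x_i$ costs $\lesssim\Lambda_i^+\Lambda_i^-/a$. Replacing $v_i'$ by $v_i$ costs $\lesssim Rn^{-s_1}$. Now (A-10) gives (A-9). ∎

**Lemma A-5.** $\|\hat\nu-\nu\|_\eta=O_P(R\Gamma_T)$.

*Proof.* The measure $\nu$ is the convolution inverse of $\delta_0-\lambda$, and inversion is locally Lipschitz in a Banach algebra. It therefore suffices to bound $\|\phi_\sigma*(\hat F-F)\|_\eta$. Let $F_T$ be the empirical law of $\epsilon_1,\dots,\epsilon_T$.

Since $\eta\le\gamma\le1$,
$$\|\phi_\sigma(\cdot-y-z)-\phi_\sigma(\cdot-y)\|_\eta\le C(1+|y|^\eta)|z|^\gamma.$$
On $\mathcal G$, Lemma A-4(iii) then gives
$$\|\phi_\sigma*(\hat F-F_T)\|_\eta\lesssim(R/a)^\gamma\,\frac1T\sum_t(1+|\epsilon_t|^\eta)\|X_{t-1}\|^\gamma.$$
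The last average has bounded mean by Lemma A-1. Hence the left side is $O_P(Ra^{-\gamma})$.

The inequality of von Bahr and Esseen (1965) states that $E|\sum\xi_t|^r\le2\sum E|\xi_t|^r$ for independent centered variables and $1\le r\le2$. Apply it with $r=1+\gamma$. Assumption 1 gives $E|\phi_\sigma(y-\epsilon_1)|^r\le C(1+|y|)^{-1-\alpha}$, and so
$$E|\phi_\sigma*(F_T-F)(y)|\le CT^{-\gamma/(1+\gamma)}(1+|y|)^{-(1+\alpha)/(1+\gamma)}.$$
By (A-2), $\eta<(\alpha-\gamma)/(1+\gamma)$. The bound is therefore integrable against $1+|y|^\eta$. ∎

**Lemma A-6.** $\hat S=S+N^{-1}\sum_b\int_0^1\pi^b+O_P(R^4\Gamma_T)$.

*Proof.* Work on $\mathcal G\cap\{\|\hat\nu-\nu\|_\eta\le1\}$, whose probability tends to one.

**A perturbation bound.** Let $\Phi$ be $1$-Lipschitz with $|\Phi(w+z)|\le1+|w|_*+|z|_*$. Suppose that $|w|_*,|w'|_*\lesssim R$ and $|x_i|,|x_i'|\ge x_0$. By (A-3), both $\mathcal D[\Phi](w,x,\nu)$ and $\mathcal D[\Phi](w',x',\hat\nu)$ are $\lesssim R$ in absolute value. Their difference is
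$$\lesssim\|w-w'\|+R\|1/x-1/x'\|^\gamma+R\|\hat\nu-\nu\|_\eta.\tag{A-11}$$

To see this, change $\hat\nu$, $x'$ and $w'$ in that order. The first change is bounded by (A-3), and the last by the Lipschitz property. Under the second change, the integrand moves by
$$\lesssim\min\big\{\|1/x-1/x'\|\,\|y\|,\ R(1+|y|_*)\big\}\le CR\|1/x-1/x'\|^\gamma\prod_i(1+|y_i|^{\gamma+\eta}).$$
The product is $|\nu|^{\otimes m}$-integrable because $\gamma+\eta<\alpha_1$.

**One block.** Put $W'_{ij}=\hat W_{ij}-(A_b^{-1}\pi^b(\hat v_i))_j$. Lemma A-2(i) gives
$$\hat V_{bk}=\tilde A_bA_b^{-1}\int_0^1\pi^b+\tilde A_b\,\mathcal D[\Psi_{\hat v,k}](W',\hat x,\hat\nu).$$
By Lemma A-4, in every block,
$$\|\tilde A_b-A_b\|\lesssim R/a,\qquad |W'_{\cdot j}|_*+|W_{\cdot j}|_*\lesssim R,\qquad2^{-\hat\kappa_b}+2^{-\kappa_b}\lesssim1 .$$
Define
$$\Xi_b=R^2\Big\{\mathbb I(\text{block $b$ has an irregular cell})+\sum_i(\Lambda_i/a)^\gamma+h^{s_1}+n^{-s_1}+\|\hat\nu-\nu\|_\eta\Big\}.$$

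If all cells of the block are regular, then $\hat v=v$, and $\hat\kappa_b=\kappa_b$ by (R3). In that case use (A-9) and (A-11), with $\Phi=\Psi_{v,k}/\{C(1+2^{-k})\}$ and with $\Phi=(\Psi_{v,k}-\Psi_{v,k-1})/\omega_k$. Otherwise use the bound $\lesssim R$ for each integral separately.

Write $\hat I_{bk},\hat D_{bk}$ for the observed versions of $I_{bk},D_{bk}$. In both cases we obtain
$$\Big\|\hat V_{b\hat\kappa_b}-\int_0^1\pi^b-V_{b\kappa_b}\Big\|\lesssim\Xi_b,\qquad\|\hat I_{bk}\hat D_{bk}-I_{bk}D_{bk}\|\lesssim\omega_k\Xi_b,\qquad|\hat I_{bk}-I_{bk}|\le\Xi_b .$$
By Lemmas A-4 and A-5, the average $\Xi=N^{-1}\sum_b\Xi_b$ is $O_P(R^3\Gamma_T)$. This handles the first sum in $\hat S$.

**The sum over levels.** If $\sigma2^{k+1}\le x_0$, then $\hat q_k=\bar q_k=1$ and level $k$ contributes nothing. Over the remaining levels, $\sum_k\omega_k/q_k\lesssim1$ by (A-4).

For those levels use $\|\hat\mu_k\|\le C\omega_k$ and the identity
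$$\bar q_k(\hat\mu_k-\bar\mu_k)=(\hat q_k\hat\mu_k-\bar q_k\bar\mu_k)+(\bar q_k-\hat q_k)\hat\mu_k.$$
They give
$$\|(1-\hat q_k)\hat\mu_k-(1-\bar q_k)\bar\mu_k\|\lesssim\omega_k\{\Xi/q_k+\mathbb I(\bar q_k<q_k/2)\}.$$
By Chebyshev's inequality, $P(\bar q_k<q_k/2)\le4/(Nq_k)$. Sum over $k$, use $1/N=O(\Gamma_T)$, and absorb the logarithms into one factor $R$. ∎

### A-6 Proofs of Theorems 2 and 3 and Proposition 1

The interval $[Nh,1]$ has length at most $2h$. By (A-6) and Lemma A-4(iii),
$$a\Big(\theta-\int_0^1\tilde\beta\Big)=h\sum_b\int_0^1(\pi^b+\vartheta^b)+O_P(R^2h).$$
Combining this with (4) and Lemmas A-3 and A-6 gives
$$\frac a{Nh}\big(\hat\theta^{(g)}-\theta\big)=\frac1N\sum_bZ_b^{(g)}+O_P(T^{4\delta}\Gamma_T).\tag{A-12}$$
As $\gamma\uparrow\alpha_1$, the exponents of $h$ in the four terms of $\Gamma_T$ tend to
$$s\alpha_1,\qquad s_1,\qquad\alpha ss_1,\qquad\frac{(1+\alpha s)\alpha_1}{1+\alpha_1}.\tag{A-13}$$

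*Proof of Theorem 2.* The conditions $\alpha s_1^2>1/2$ and $\alpha<2$ imply $s_1>1/2$, $\alpha_1>1/2$ and $\alpha s>1/2$. All four numbers in (A-13) therefore exceed $1/2$. Choose $\gamma$ and $\delta$, depending only on $\alpha$ and $s$, so that the remainder in (A-12) is $o_P(N^{-1/2})$. Then choose $J_0$ by (A-2).

Put
$$\Sigma_T(\beta)=\Big(\frac h{ar_T}\Big)^2\sum_b\operatorname{Var}Z_b .$$
Its eigenvalues are of order one, by Lemma A-3 and $a\sqrt Nr_T\asymp1$. The fourth moment bound gives Lyapunov's condition along every sequence of curves. The $G$ arrays are i.i.d., so the joint limit has independent components. ∎

*Proof of Theorem 3.* Along every sequence of curves, the variables
$$\frac{\hat\theta_j^{(g)}-\theta_j}{r_T\sqrt{\Sigma_T(\beta)_{jj}}},\qquad g=1,\dots,G,$$
converge to independent standard normal variables. Both claims follow by the continuous mapping theorem. They are uniform because the sequence is arbitrary. ∎

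*Proof of Proposition 1.* Here $(\alpha s)^2\le\alpha/2<1$ and $s\le1$, so $\alpha s\le\alpha_1$. Every number in (A-13) is therefore at least $\alpha s^2$, and so is $1/2$. Also, $a^{-1}h^{\alpha s^2}\asymp T^{-s}$. The claim follows from (A-12) by taking $\gamma$ close to $\alpha_1$, $\delta$ small, and $J$ as in (A-2). ∎
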